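\documentclass[runningheads,envcountsame]{llncs}
\usepackage{times,amsmath,amssymb}

\newcommand{\PBTD}{\mathrm{PBTD}}
\newcommand{\NCTD}{\mathrm{NCTD}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\rats}{\mathbb{Q}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\cont}{2^{\aleph_0}}
\newcommand{\seq}{\subseteq}
\newcommand{\sm}{\setminus}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Preference-based Teaching and the Continuum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We show that the axioms of set theory (ZFC) do not determine how many examples are needed for teaching an open axis-parallel cube of known size in $\reals^d$. If $\cont=\aleph_n$, then the preference-based teaching dimension (PBTD) of this class lies between $\min\{n+3,d+1\}$ and $\min\{2n+2,d+1\}$. The lower bound is the exact value under Martin's axiom. The upper bound is the exact value, for large $d$, in the random real model. In particular, four examples suffice in $\reals^4$ if and only if the continuum hypothesis holds, and each of the values $4,\ldots,d+1$ is consistent in $\reals^d$. We obtain corresponding bounds for the balls of every polyhedral norm and for every collusion-free model of teaching. We also exhibit a Borel class that is taught with a single positive example in one model of ZFC and has no collusion-free teacher at all in another model with the same real numbers. Hence teachability has no characterization that quantifies only over countable sets of concepts and examples. The independence disappears when teachers are required to be Borel.
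\end{abstract}

\section{Introduction}\label{sec:intro}

Preference-based teaching, due to Gao, Ries, Simon and Zilles~\cite{GRSZ}, extends the teaching model of~\cite{SM,GK} to the following protocol:
\begin{itemize}
\item A concept class $\cL$ and a strict order of preference on $\cL$ are fixed in advance.
\item The teacher, who knows the target $L\in\cL$, selects finitely many examples and labels them according to $L$.
\item The student answers with her favorite among the concepts that fit these examples. This answer has to be $L$.
\end{itemize}
The number of examples needed for the hardest target, under the best order, is the preference-based teaching dimension $\PBTD(\cL)$. The protocol is collusion-free in the sense of Goldman and Mathias~\cite{GM}: further correct examples never change the answer. The best number of examples achievable by \emph{any} collusion-free protocol is the no-clash teaching dimension $\NCTD(\cL)$ of Kirkpatrick, Simon and Zilles~\cite{KSZ}.

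For finite classes of a given VC-dimension, the largest possible value of either parameter is now known to be quadratic in the VC-dimension~\cite{HWLW,BCIM}. The PBTD, however, was introduced for the sake of infinite classes. Gao et al.\ showed that closed boxes and closed halfspaces can be taught with a number of examples that does not grow with the dimension of the space. They expected the PBTD to reveal which structural properties make a class easy or hard. This raises a basic question: which properties of an infinite class determine whether it can be taught, and with how many examples?

We show that the answer depends on the axioms of set theory, and that it does so for a class of a very ordinary kind. Let $\cQ_d$ be the class of all translates of the open cube $(-1,1)^d$. A translate of the \emph{closed} cube is taught by a single vertex. For the open cube, the obvious teacher uses $d+1$ examples. Under the continuum hypothesis (CH), four examples suffice in every dimension. To see this, well-order $\reals$ so that every number has countably many predecessors, and let the \emph{level} of a cube be the latest coordinate of its center. Each level contains countably many cubes, which we enumerate. The student prefers lower levels and, within a level, earlier cubes. Two negative examples on opposite facets fix the latest coordinate and so rule out all lower levels. Two positive examples near opposite vertices rule out the finitely many earlier cubes of the same level.

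Most of our work goes into showing that such set-theoretic assumptions are unavoidable, and into finding out exactly how many examples they save. Our results are as follows.\footnote{All consistency statements presuppose that ZFC is consistent.}

(i) If $\cont=\aleph_n$, then
\[
\min\{n+3,d+1\}\le\PBTD(\cQ_d)\le\min\{2n+2,d+1\}\enspace.
\]
Thus CH is \emph{equivalent} to $\PBTD(\cQ_4)=4$, and it is also equivalent to $\NCTD(\cQ_6)=4$ (see Section~\ref{sec:cubes}).

(ii) Both bounds are attained. The lower bound is exact under Martin's axiom, and the upper bound is exact for $d>n^2+n$ in the random real model. So even the cardinality of the continuum does not determine $\PBTD(\cQ_d)$ (see Section~\ref{sec:cubes}).

(iii) For the open unit balls of an arbitrary polyhedral norm, we determine PBTD and NCTD up to a factor of $2$ in terms of $n$ and the facets of the ball. For the $\ell_1$-norm in high dimension, both grow logarithmically with $n$ (see Section~\ref{sec:balls}).

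(iv) There is an explicit class of closed sets that can be taught with one positive example under Martin's axiom, but has no collusion-free teacher in the random real model, not even one with teaching sets of unbounded finite size. Both behaviors occur in models that have the same real numbers (see Section~\ref{sec:one}).

(v) The number of examples needed by a Borel teacher cannot be changed by forcing. For $\cQ_d$, it equals $d+1$ (see Section~\ref{sec:borel}).

The closest earlier work is that of Ben-David, Hrube\v{s}, Moran, Shpilka and Yehudayoff~\cite{BHMSY}. They proved that a statistical maximization problem over the finite subsets of $[0,1]$ is learnable iff $\cont<\aleph_\omega$. Hart~\cite{Hart} traced their argument to Kuratowski's characterization of the alephs~\cite{Kur} and showed that there is no Borel learner. The same classical combinatorics, going back to Kuratowski and Sierpi\'nski~\cite{Sie}, is the starting point of our proofs. Recently, Ben-David, Mansouri and Mehrotra~\cite{BMM} proved that deterministic proper learning from positive examples is independent of ZFC for a class of VC-dimension $2$. They exhibit two models that contain the very same class, and Corollary~\ref{cor:same-reals} follows them in this respect. These results concern learning from random examples. For teaching, Caro~\cite{Caro} obtained undecidability of the classical teaching dimension by building the consistency of a formal system into the definition of a class. By contrast, $\cQ_d$ is defined by $2d$ linear inequalities. To our knowledge, no dependence of teaching complexity on the continuum has been observed before.

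\section{Basic Definitions and Facts}\label{sec:defs}

We write $\nats=\{1,2,\ldots\}$ and $[m]=\{1,\ldots,m\}$. Let $\cL$ be a class of subsets of a universe $\cX$. A concept $L$ is \emph{consistent} with a set $S\seq\cX\times\{-,+\}$ if it contains all positive and none of the negative examples of $S$. A \emph{teacher} for $\cL$ is a mapping $T$ that assigns to each $L\in\cL$ a finite set $T(L)$ with which $L$ is consistent. Its \emph{order} is $\sup_L|T(L)|$. Given $T$, we write
\[
L\to L'\quad\mbox{iff}\quad L'\ne L\mbox{ and $L'$ is consistent with $T(L)$}\enspace.
\]

\begin{definition}[\cite{GRSZ,KSZ}]
A teacher is \emph{admissible} if the relation $\to$ has no directed cycle. It is \emph{non-clashing} if there is no \emph{clash}, i.e., no pair with $L\to L'\to L$. The numbers $\PBTD(\cL)$ and $\NCTD(\cL)$ are the least order of an admissible and of a non-clashing teacher, respectively. They are $\infty$ if no such teacher has finite order.
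\end{definition}

A teacher is admissible iff some strict order prefers $L$ over $L'$ whenever $L\to L'$. The definition therefore agrees with the protocol from the introduction; see~\cite[Section~5]{GRSZ}. A teacher is non-clashing iff it forms a successful collusion-free pair with some student~\cite{KSZ}. Clearly $\NCTD(\cL)\le\PBTD(\cL)$, and neither number increases when we pass to a subclass.

\paragraph{Set theory.}
Throughout the paper,
\[
\nu=\left\{\begin{array}{ll} n&\mbox{ if $\cont=\aleph_n$ for some $n\in\nats$,}\\ \infty&\mbox{ otherwise.}\end{array}\right.
\]
Thus CH says that $\nu=1$. Martin's axiom (MA) follows from CH and is consistent with $\nu=n$ for every $n\in\nats$~\cite{Jech}. We use it only through the following two consequences.

\begin{proposition}[\cite{MS}]\label{prop:ma}
Assume MA.
\begin{enumerate}
\item If $P\seq\reals^d$ and $|P|<\cont$, then every subset of $P$ is the intersection of $P$ with a countable union of closed sets.
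\item A non-empty Polish space is not a union of fewer than $\cont$ nowhere dense sets.
\end{enumerate}
\end{proposition}

We also need the following form of Mycielski's theorem, which holds in ZFC.

\begin{proposition}[{see \cite[Theorem 19.1]{Kechris}}]\label{prop:myc}
Let $I_1,\ldots,I_d$ be non-empty open intervals and let $N\seq\reals^d$ be meager. There are sets $P_i\seq I_i$ of cardinality $\cont$ such that $P_1\times\cdots\times P_d$ is disjoint from $N$.
\end{proposition}

The next two lemmas are versions of the theorems of Kuratowski and Sierpi\'nski~\cite{Kur,Sie}; compare also~\cite{BHMSY}. We include their short proofs.

\begin{lemma}\label{lem:order}
Let $|H|\le\aleph_n$, where $n\ge0$. Let $\sigma$ map a set $P$ to finite subsets of $H$, taking each value at most countably often. Then there are a linear order $\lhd$ on $P$ and sets $K(p)\seq\sigma(p)$ of size at most $n$ such that, for every $p\in P$, the set $\{q\lhd p: K(p)\seq\sigma(q)\}$ is finite.
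\end{lemma}

\begin{proof}
If $n=0$, then $P$ is countable. We order it by an enumeration and put $K(p)=\emptyset$.

Let $n\ge1$. Well-order $H$ so that each element has at most $\aleph_{n-1}$ predecessors, and put $P_b=\{p:\max\sigma(p)=b\}$. By induction, applied to $p\mapsto\sigma(p)\sm\{b\}$, we obtain an order on $P_b$ and sets $K_b(p)$ of size at most $n-1$. Put $K(p)=K_b(p)\cup\{b\}$ for $p\in P_b$. The order $\lhd$ starts with the countably many $p$ for which $\sigma(p)=\emptyset$, treated as in the case $n=0$. It continues with the sets $P_b$ in increasing order of $b$. If $q\lhd p\in P_b$ and $b\in\sigma(q)$, then $q\in P_b$. So the assertion for $p$ follows from the inductive hypothesis. \qed
\end{proof}

\begin{lemma}\label{lem:grid}
Let $|Y_i|=\aleph_i$ for $i\in[n]$. Suppose that $A_i\seq Y_1\times\cdots\times Y_n$ meets each line in the $i$-th coordinate direction in a countable set. Then $A_1,\ldots,A_n$ do not cover the product.
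\end{lemma}

\begin{proof}
For $n=0$, the product is a single point and there are no sets $A_i$. For $n\ge1$, there are at most $\aleph_{n-1}$ lines in direction $n$, so $|A_n|\le\aleph_{n-1}$. Fix $y_n\in Y_n$ that is not the last coordinate of a point of $A_n$, and apply induction to the remaining coordinates. \qed
\end{proof}

\section{Preference-based Teaching of Polyhedral Balls}\label{sec:balls}

In this section, we fix a norm $\|x\|=\max_{j\in[m]}|f_j(x)|$ on $\reals^d$, where $f_1,\ldots,f_m$ are linear functionals none of which can be omitted. Hence there are vectors $u_j$ with $f_j(u_j)=1$ and $|f_l(u_j)|<1$ for $l\ne j$. Let
\[
B(\theta)=\{x:\|x-\theta\|<1\}\quad\mbox{and}\quad\cB=\{B(\theta):\theta\in\reals^d\}\enspace.
\]
We identify a ball with its center and write $T(\theta)$ and $\theta\to\theta'$.

\begin{definition}
A set $J\seq[m]$ \emph{detects} a vector $v$ if $f_j(v)\ne0$ for some $j\in J$. For $n\in\nats$, let $h(n)$ be the least $k$ such that, for any $n$ non-zero vectors, some $J$ of size at most $k$ detects all of them. Put $h(\infty)=d$.
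\end{definition}

Clearly $1\le h(n)\le\min\{n,d\}$. Every $J$ of size less than $d$ fails to detect some non-zero vector, so $h(n)=d$ for $n\ge2^m$.

\begin{theorem}\label{th:balls}
For every polyhedral norm,
\[
h(\nu)+1\le\NCTD(\cB)\le\PBTD(\cB)\le\min\{2h(\nu)+2,\ d+2\}\enspace.
\]
Under MA, we have $\PBTD(\cB)\le h(\nu)+3$.
\end{theorem}

So four examples suffice for every polyhedral norm under CH, whereas more than $d$ examples are needed for every polyhedral norm if $\cont>\aleph_\omega$.

\subsection{The Upper Bounds in Theorem~\ref{th:balls}}\label{subsec:ub}

Two positive examples confine the center to an arbitrarily small neighborhood. Within it, a negative example imposes a linear inequality.

\begin{lemma}\label{lem:examples}
There is $\eps_0>0$ such that, for each $0<\eps\le\eps_0$, there is a vector $w$ with $\|w\|<1$ and the following property. If $B(\theta')$ contains $\theta+w$ and $\theta-w$, then $\|\theta'-\theta\|<\eps$ and, for all $j\in[m]$ and $s\in\{\pm1\}$,
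\begin{equation}\label{eq:test}
\theta+su_j\notin B(\theta')\ \Longleftrightarrow\ sf_j(\theta'-\theta)\le0\enspace.
\end{equation}
\end{lemma}

\begin{proof}
Choose $0<\eps_0\le1$ with $|f_l(u_j)|+\eps_0\le1$ for all $l\ne j$. Put $v=\theta'-\theta$. If $\|v\|<\eps_0$, then $|f_l(su_j-v)|<1$ for $l\ne j$, while $|f_j(su_j-v)|=1-sf_j(v)$. This gives~(\ref{eq:test}).

Let $w_0$ be an extreme point of the closed unit ball. We claim that $w=(1-1/k)w_0$ forces $\|v\|<\eps$ for some $k\ge2$. Otherwise there are vectors $v_k$ with $\|v_k\|\ge\eps$ and $\|(1-1/k)w_0\pm v_k\|<1$. They are bounded, and a limit point $v\ne0$ satisfies $\|w_0\pm v\|\le1$. This contradicts the choice of $w_0$. \qed
\end{proof}

We write $\Pos(\theta,\eps)=\{(\theta+w,+),(\theta-w,+)\}$, with $w$ as in the lemma.

\paragraph{The bound $d+2$.}
Let $(f_j)_{j\in J}$ be a basis of the dual space. Teach $\theta$ by $\Pos(\theta,\eps_0)$ and the examples $(\theta+u_j,-)$ for $j\in J$. By~(\ref{eq:test}), the sum $\sum_{j\in J}f_j$ decreases strictly along $\to$. This proves the bound $d+2$, which implies the other upper bounds when $\nu=\infty$. From now on, let $\nu=n$ be finite.

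\paragraph{The bound $2h(n)+2$.}
We use a Hamel basis, in the manner of Erd\H{o}s and Kakutani~\cite{EK}. Let $F\seq\reals$ be a countable field containing the coefficients of all $f_j$, and let $H$ be a basis of $\reals$ over $F$. Each $\theta\in\reals^d$ has a unique representation
\[
\theta=\sum_{b\in\sigma(\theta)}b\cdot\theta[b]\quad\mbox{with $\sigma(\theta)\seq H$ finite and $\theta[b]\in F^d\sm\{0\}$}\enspace.
\]
The coefficient of $b$ in the real number $f_j(\theta)$ is $f_j(\theta[b])$. Therefore, for $b\in\sigma(\theta)$,
\begin{equation}\label{eq:hamel}
f_j(\theta[b])\ne0\ \mbox{ and }\ f_j(\theta')=f_j(\theta)\quad\Longrightarrow\quad b\in\sigma(\theta')\enspace.
\end{equation}
Apply Lemma~\ref{lem:order} to $P=\reals^d$ and $\sigma$. For each $\theta$, choose a non-empty set $J_\theta$ of size at most $h(n)$ that detects $\theta[b]$ for all $b\in K(\theta)$. By~(\ref{eq:hamel}), the set
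\[
E_\theta=\{\theta'\lhd\theta:\ f_j(\theta')=f_j(\theta)\mbox{ for all }j\in J_\theta\}
\]
is finite. Choose $0<\eps_\theta\le\eps_0$ smaller than the distance from $\theta$ to $E_\theta$, and put
\[
T(\theta)=\Pos(\theta,\eps_\theta)\cup\{(\theta\pm u_j,-):j\in J_\theta\}\enspace.
\]
If $\theta\to\theta'$, then $\theta'\notin E_\theta$ and $f_j(\theta')=f_j(\theta)$ for all $j\in J_\theta$. Hence $\theta\lhd\theta'$, and $T$ is admissible.

\paragraph{The bound $h(n)+3$ under MA.}
We replace all but one of the equations $f_j(\theta')=f_j(\theta)$ by inequalities. This is harmless among centers that use the same set $J_\theta$, and MA lets us keep different sets apart.

Well-order $H$ as in the proof of Lemma~\ref{lem:order}. For $\theta\ne0$, put $b(\theta)=\max\sigma(\theta)$. By construction, $b(\theta)\in K(\theta)$, so some $j_\theta\in J_\theta$ satisfies $f_{j_\theta}(\theta[b(\theta)])\ne0$. Each set $P_b=\{\theta:b(\theta)=b\}$ has cardinality at most $\aleph_{n-1}<\cont$. Apply Proposition~\ref{prop:ma}(1) to the finitely many sets $\{\theta\in P_b:J_\theta=J\}$. We obtain closed sets $C_{b,1},C_{b,2},\ldots$ that cover $P_b$, such that $J_\theta$ is constant on each $P_b\cap C_{b,i}$.

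For $\theta\in P_b$, let $\rho(\theta)$ be the least $i$ with $\theta\in C_{b,i}$. Decrease $\eps_\theta$ so that it is also smaller than the distance from $\theta$ to $\bigcup_{i<\rho(\theta)}C_{b,i}$. For $\theta=0$, take any $j_0\in J_0$, put $\rho(0)=1$, and let $b(0)$ be a new element below all of $H$. Now define
\[
T(\theta)=\Pos(\theta,\eps_\theta)\cup\{(\theta+u_j,-):j\in J_\theta\}\cup\{(\theta-u_{j_\theta},-)\}\enspace.
\]
We claim that the tuple
\[
\Big(b(\theta),\ \rho(\theta),\ -\sum_{j\in J_\theta}f_j(\theta),\ \theta\Big)
\]
increases lexicographically along $\to$, where the last entries are compared by $\lhd$. Let $\theta\to\theta'$. The claim is clear for $\theta=0$. Otherwise $f_{j_\theta}(\theta')=f_{j_\theta}(\theta)$, so~(\ref{eq:hamel}) gives $b(\theta')\ge b(\theta)$. In case of equality, the choice of $\eps_\theta$ gives $\rho(\theta')\ge\rho(\theta)$. If this is an equality as well, then $J_{\theta'}=J_\theta$, and $f_j(\theta')\le f_j(\theta)$ for all $j\in J_\theta$. So the third entry increases unless all these inequalities are equations. In that last case, $\theta'\notin E_\theta$ implies $\theta\lhd\theta'$. Thus $T$ is admissible, and its order is at most $h(n)+3$.

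\subsection{The Lower Bound in Theorem~\ref{th:balls}}\label{subsec:lb}

Let $T$ be a non-clashing teacher for $\cB$ of finite order $k$. The notions introduced here will be used in all lower bounds for balls and cubes.

\begin{lemma}\label{lem:positive}
The set of all $\theta$ for which $T(\theta)$ has no positive example is bounded.
\end{lemma}

\begin{proof}
Consider $r$ pairwise disjoint balls that are taught without positive examples. Of any two of them, one must have a negative example inside the other. Each example lies in at most one of the balls, so $r(r-1)/2\le kr$. An unbounded set of centers would allow $r$ to be arbitrarily large. \qed
\end{proof}

Fix a non-empty open set $\Omega$ of centers whose teaching sets all contain a positive example.

An example $x$ in $T(\theta)$ is called \emph{tight} if $\|x-\theta\|=1$. A tight example is negative. Its \emph{index} is the least $j$ with $|f_j(x-\theta)|=1$, and its \emph{sign} is $f_j(x-\theta)$. Let $J(\theta)$ be the set of indices of the tight examples in $T(\theta)$. If $x$ has index $j$ and sign $s$, then $sf_j(x-\theta')=1-sf_j(\theta'-\theta)$, so that
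\begin{equation}\label{eq:tight}
sf_j(\theta'-\theta)\le0\ \Longrightarrow\ x\notin B(\theta')\enspace.
\end{equation}
Choose $\delta(\theta)>0$ such that $B(\theta')$ is consistent with all non-tight examples of $T(\theta)$ whenever $\|\theta'-\theta\|<\delta(\theta)$.

\begin{lemma}\label{lem:lines}
For $v\ne0$, the set $A_v=\{\theta: J(\theta)\mbox{ does not detect }v\}$ meets every line parallel to $v$ in a countable set.
\end{lemma}

\begin{proof}
Otherwise, for some $l\in\nats$, such a line contains uncountably many $\theta\in A_v$ with $\delta(\theta)>1/l$. Two of them are at distance less than $1/l$. By~(\ref{eq:tight}), they clash. \qed
\end{proof}

Let $n=\nu$ if $\nu$ is finite, and $n=2^m$ otherwise. Choose non-zero vectors $v_1,\ldots,v_n$ such that no set of size less than $h(n)=h(\nu)$ detects all of them. Pick $\theta_0\in\Omega$ and sets $Y_i$ of $\aleph_i$ real numbers, so close to $0$ that $\theta(y)=\theta_0+\sum_iy_iv_i$ lies in $\Omega$ for all $y\in Y_1\times\cdots\times Y_n$. By Lemma~\ref{lem:lines}, the sets $\{y:\theta(y)\in A_{v_i}\}$ satisfy the hypothesis of Lemma~\ref{lem:grid}. So there is $\theta\in\Omega$ such that $J(\theta)$ detects every $v_i$. Its teaching set contains at least $h(\nu)$ tight examples and a positive one. This completes the proof of Theorem~\ref{th:balls}.

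\begin{example}
For the $\ell_1$-norm, the functionals are the inner products with sign vectors, one from each pair $\pm s$. At least half of them detect any given non-zero vector, so a greedy choice gives $h(n)\le\log_2n+1$. Suppose that $d\ge q=\lceil\sqrt n\,\rceil$. There are at most $n$ vectors $e_a-e_b$ with $a<b\le q$, where $e_a$ is the $a$-th unit vector. To detect them all, the chosen sign vectors must induce $q$ distinct patterns on the first $q$ coordinates. Hence $h(n)\ge\log_2q$. If $\cont=\aleph_n$ and $d\ge\sqrt n$, we obtain
\[
\tfrac12\log_2n+1\le\NCTD(\cB)\le\PBTD(\cB)\le2\log_2n+4\enspace.
\]
\end{example}

\section{Preference-based Teaching of Open Cubes}\label{sec:cubes}

We now consider the maximum norm. Here $\cB=\cQ_d$, $f_j(x)=x_j$, $u_j=e_j$ and $h(n)=\min\{n,d\}$. For this class, we can determine the PBTD exactly.

\begin{theorem}\label{th:cubes}
For every $d\ge1$,
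\[
\min\{\nu+3,d+1\}\le\PBTD(\cQ_d)\le\min\{2\nu+2,d+1\}\enspace.
\]
Under MA, the first inequality is an equality. Moreover, $\NCTD(\cQ_d)\ge n+3$ whenever $n\le\nu$ and $d\ge2n+2$.
\end{theorem}

Let $T$ be a non-clashing teacher for $\cQ_d$ of finite order. We say that $\theta$ is \emph{thin in direction $i$} if $T(\theta)$ consists of one positive example $p$ and of tight examples whose indices differ from $i$. In this case, put $I(\theta)=(p_i-1,p_i+1)$, which is an open interval containing $\theta_i$. If $\theta'\neq\theta$ differs from $\theta$ only in coordinate $i$, then~(\ref{eq:tight}) shows that
\begin{equation}\label{eq:thin}
\theta\to\theta'\ \Longleftrightarrow\ \theta'_i\in I(\theta)\enspace.
\end{equation}
Suppose that coordinate $i$ is restricted to an interval $I_0$ of length at most $1$. As $I(\theta)$ has length $2$, it contains all points of $I_0$ to the left of $\theta_i$ or all points of $I_0$ to the right of $\theta_i$. We call $\theta$ \emph{left-thin} or \emph{right-thin} accordingly.

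The key step is to show that a teacher with few examples leaves a whole open cone of alternatives at densely many centers.

\begin{lemma}\label{lem:cones}
Let $0\le n\le\nu$ be finite, and let $T$ be a non-clashing teacher for $\cQ_d$ of order at most $n+2$. Let $D\seq[d]$ have size $n+1$, and let $W\seq\Omega$ be non-empty and open. Then there are a non-empty open set $W'\seq W$, a set $Z$ dense in $W'$, a number $\delta>0$ and signs $(s_i)_{i\in D}$ such that
\[
\theta\to\theta+v\quad\mbox{whenever $\theta\in Z$, $\|v\|<\delta$ and $s_iv_i<0$ for all $i\in D$}\enspace.
\]
\end{lemma}

\begin{proof}
We may assume that $D=[n+1]$ and that $W=I_1\times\cdots\times I_d$ is a product of open intervals of length at most $1$. Let $G$ be the set of all $\theta\in W$ whose tight examples have pairwise distinct indices, all belonging to $D$.

It suffices to show that $G$ is not meager. Indeed, classify the points $\theta\in G$ by the least $l$ with $\delta(\theta)>1/l$ and by the signs $s_i$ of their tight examples, putting $s_i=1$ if no tight example has index $i$. One of these countably many classes is then dense in some non-empty open $W'\seq W$. By~(\ref{eq:tight}), it can serve as $Z$.

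Suppose that $G$ is meager. Then so is $G+\rats e_{n+1}$. By Proposition~\ref{prop:myc}, this set is disjoint from some product $P_1\times\cdots\times P_d$, where $P_i\seq I_i$ and $|P_i|=\cont$. For $i\le n$, choose $Y_i\seq P_i$ of size $\aleph_i$. For $i>n$, choose $a_i\in P_i$. The set $R=(a_{n+1}+\rats)\cap I_{n+1}$ is countable and dense in $I_{n+1}$, and
\[
\theta(y,z)=(y_1,\ldots,y_n,z,a_{n+2},\ldots,a_d)\in W\sm G
\]
for all $y\in Y_1\times\cdots\times Y_n$ and $z\in R$.

Since $R$ is countable, Lemma~\ref{lem:lines} allows us to apply Lemma~\ref{lem:grid} to the sets
\[
\{y:\ \theta(y,z)\in A_{e_i}\mbox{ for some }z\in R\}\qquad(i\in[n])\enspace.
\]
We obtain a single $y$ such that, for \emph{every} $z\in R$, the teaching set of $\theta^z=\theta(y,z)$ contains tight examples with the indices $1,\ldots,n$. It also contains a positive example, which leaves room for at most one more. As $\theta^z\notin G$, this last example exists, is tight, and has an index other than $n+1$. So every $\theta^z$ is thin in direction $n+1$.

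By symmetry, we may assume that the $z$ for which $\theta^z$ is left-thin are dense in an open subinterval of $I_{n+1}$. Choose one such $z$ in this subinterval, and then another one, $z'>z$, with $z'\in I(\theta^z)$. Since $\theta^{z'}$ is left-thin, $z\in I(\theta^{z'})$. By~(\ref{eq:thin}), this is a clash. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:cubes}]
Teach $\theta$ by $(\theta,+)$ and the examples $(\theta+e_i,-)$ for $i\in[d]$. Then $\theta\to\theta'$ implies $\theta'_i\le\theta_i$ for all $i$, so $\PBTD(\cQ_d)\le d+1$. The other upper bounds, and the lower bound for $d=1$, follow from Theorem~\ref{th:balls}.

Let $d\ge2$ and $n=\min\{\nu,d-2\}$. Suppose that $T$ is admissible and has order at most $n+2$. For each $l\in[d]$, choose $D_l\seq[d]\sm\{l\}$ of size $n+1$. Apply Lemma~\ref{lem:cones} to $D_1,\ldots,D_d$ in turn, each time inside the open set obtained in the previous step. We get a non-empty open set $W$, a number $\delta>0$, sets $Z_1,\ldots,Z_d$ dense in $W$, and open cones
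\[
V_l=\{v:\ s^l_iv_i<0\mbox{ for all }i\in D_l\}
\]
such that $\theta\to\theta+v$ whenever $\theta\in Z_l$, $v\in V_l$ and $\|v\|<\delta$.

Pick $v^l\in V_l$ for each $l$. Membership in $V_l$ does not depend on the $l$-th coordinate. By changing the $l$-th coordinate of $v^l$, for each $l$, we can therefore achieve $v^1+\cdots+v^d=0$. After scaling, these vectors are the edges of a closed polygon $\theta^1,\ldots,\theta^d,\theta^{d+1}=\theta^1$ in $W$ with
\[
\theta^{l+1}-\theta^l\in V_l\quad\mbox{and}\quad\|\theta^{l+1}-\theta^l\|<\delta\qquad(l\in[d])\enspace.
\]
These conditions on $(\theta^1,\ldots,\theta^d)$ are open, so we can move each $\theta^l$ into $Z_l$. Now $\theta^1\to\cdots\to\theta^d\to\theta^1$, contrary to admissibility. Thus $\PBTD(\cQ_d)\ge n+3=\min\{\nu+3,d+1\}$.

Finally, let $n\le\nu$ and $d\ge2n+2$, and suppose that $T$ is non-clashing and has order at most $n+2$. Apply Lemma~\ref{lem:cones} in the same way to two disjoint sets $D_1$ and $D_2$. There is a vector $v\in V_1$ with $-v\in V_2$. The preceding argument, with the two edges $v$ and $-v$, yields a clash. \qed
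\end{proof}

\begin{corollary}\label{cor:ch}
\begin{enumerate}
\item For each $d\ge4$, CH is equivalent to $\PBTD(\cQ_d)=4$. For each $d\ge6$, it is equivalent to $\NCTD(\cQ_d)=4$.
\item For $d\le3$, we have $\PBTD(\cQ_d)=d+1$. For $d\ge4$, the values of $\PBTD(\cQ_d)$ that are consistent with ZFC are precisely $4,5,\ldots,d+1$.
\end{enumerate}
\end{corollary}

One might suspect that the use of MA in Theorem~\ref{th:cubes} is an artifact of the proof. The next result shows that it is not. Since it involves forcing, we defer its proof to Appendix~\ref{app:random}.

\begin{theorem}\label{th:random-cubes}
Let $n\ge1$. After $\aleph_n$ random reals are added to a model of CH, we have $\cont=\aleph_n$ and
\[
\NCTD(\cQ_d)=\PBTD(\cQ_d)=2n+2\quad\mbox{for all }d>n^2+n\enspace.
\]
\end{theorem}

For instance, $\cont=\aleph_2$ is consistent both with $\PBTD(\cQ_7)=5$ and with $\PBTD(\cQ_7)=6$.

Neither the size of the cube nor its dimension has to be known to the student. Let $\cQ$ be the class of open axis-parallel cubes of all sizes and dimensions, over the disjoint union of the spaces $\reals^d$.

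\begin{corollary}
We have $\nu+3\le\NCTD(\cQ)\le\PBTD(\cQ)\le2\nu+2$. In particular, both dimensions are finite iff $\cont<\aleph_\omega$. Under MA, both are equal to $\nu+3$.
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{th:cubes}. For finite $\nu$, use a scaled copy of one of the last two teachers of Section~\ref{subsec:ub} for each dimension and size. Let the target have center $\theta$ and side length $2r$. A consistent cube has the same dimension, contains $\theta$ by convexity, and omits both points $\theta\pm re_j$ for some $j$. So its side length is at most $2r$. Hence a cycle of $\to$ would stay within one dimension and one size, which is impossible. \qed
\end{proof}

\section{A Class with PBTD One or No Teacher at All}\label{sec:one}

Each class $\cQ_d$ is teachable, and only the number of examples is in question. We now show that teachability itself can be independent of ZFC.

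Let $\cX=\prod_{i\ge1}\nats^i$, so that an example is a sequence $x=(x_1,x_2,\ldots)$ in which $x_i$ is a word of length $i$. For $\theta\in\nats^\nats$, let $\theta|i$ denote the prefix of length $i$. We regard $x_i$ as a guess for $\theta|i$, and an example is positive if all its guesses are wrong:
\[
L_\theta=\{x\in\cX:\ x_i\ne\theta|i\mbox{ for all }i\}\quad\mbox{and}\quad\cG=\{L_\theta:\theta\in\nats^\nats\}\enspace.
\]
The relation $x\in L_\theta$ is closed in the product topology, and distinct sequences $\theta$ give distinct concepts.

\begin{theorem}\label{th:guess}
\begin{enumerate}
\item Under MA, and in particular under CH, $\PBTD(\cG)=1$. Every concept can then be taught with a single positive example.
\item After at least $\aleph_2$ random reals are added to any model of ZFC, $\cG$ has no non-clashing teacher, even of infinite order.
\end{enumerate}
\end{theorem}

\begin{proof}
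Well-order $\nats^\nats$ so that each $\theta$ has fewer than $\cont$ predecessors. The set $L_\theta=\prod_i(\nats^i\sm\{\theta|i\})$ is a non-empty Polish space. Let $\theta'\ne\theta$. Since $\theta'|i\ne\theta|i$ for all large $i$, every non-empty open subset of $L_\theta$ contains an $x$ with $x_i=\theta'|i$ for some $i$. So the closed set $L_\theta\cap L_{\theta'}$ is nowhere dense in $L_\theta$. By Proposition~\ref{prop:ma}(2), some $x\in L_\theta$ belongs to no $L_{\theta'}$ with $\theta'$ preceding $\theta$. Teaching $L_\theta$ by $(x,+)$ proves the first assertion. The second one is proved in Appendix~\ref{app:random}. \qed
\end{proof}

The discrepancy is not caused by different models having different concepts or examples.

\begin{corollary}\label{cor:same-reals}
There are two models of ZFC with the same real numbers, and hence with the same classes $\cQ_d$ and $\cG$, such that the following holds.
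\begin{enumerate}
\item In the first, $\NCTD(\cQ_d)=\PBTD(\cQ_d)=d+1$ for all $d$, and $\cG$ has no non-clashing teacher.
\item In the second, $\PBTD(\cQ_d)\le4$ for all $d$, and $\PBTD(\cG)=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first model, add $\aleph_{\omega+1}$ random reals, so that $\nu=\infty$. For the second, force over the first with the countable partial functions from $\omega_1$ to $\reals$. This adds no reals and makes CH true~\cite{Jech}. Now apply Theorems~\ref{th:balls}, \ref{th:cubes} and~\ref{th:guess}. \qed
\end{proof}

These two models satisfy the same sentences of second-order arithmetic. For our classes, such sentences can quantify over countable sequences of concepts and examples, over Borel maps and over Borel probability measures. They can express, for example, the value of the VC-dimension or the existence of an infinite mistake tree. It follows that no criterion of this kind can be proved in ZFC to be both necessary for $\PBTD=1$ and sufficient for the existence of a collusion-free teacher. This does not conflict with the characterization of $\PBTD=1$ by triangular matrices in~\cite{GRSZ}, which quantifies over linear orders of the entire class.

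\section{Borel versus Arbitrary Teachers}\label{sec:borel}

Let $\cL=\{L_\theta:\theta\in\Theta\}$, where $\Theta$ and $\cX$ are Polish spaces, the relation $x\in L_\theta$ is Borel, and $\theta\mapsto L_\theta$ is injective. A teacher is \emph{Borel} if some Borel function of $\theta$ lists $T(L_\theta)$. For such teachers, the effects described above cannot occur. This parallels Hart's observation~\cite{Hart} on the problem of~\cite{BHMSY}.

\begin{theorem}\label{th:borel}
\begin{enumerate}
\item For $\cL$ as above, the least order of an admissible (resp.\ non-clashing) Borel teacher is the same in all forcing extensions.
\item For the unit balls of a polyhedral norm on $\reals^d$, each of these numbers is $d+1$ or $d+2$. For $\cQ_d$, both are $d+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Encode lists of at most $k$ labeled examples by the elements of a Borel subset of $\{0,1\}^\nats$. A Borel map into $\{0,1\}^\nats$ is given by a sequence of Borel codes, one for each bit, and thus by a real number. It is a $\Pi^1_1$ property of this real that it codes a teacher of order at most $k$ without cycles (resp.\ without clashes). So the existence of such a teacher is $\Sigma^1_2$ in a code for $\cL$. By Shoenfield's theorem~\cite{Jech}, forcing does not change the truth of such statements.

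For the second assertion, the teachers of order $d+2$ in Section~\ref{subsec:ub} and of order $d+1$ in the proof of Theorem~\ref{th:cubes} are continuous. Conversely, let $T$ be a non-clashing Borel teacher of finite order. Each set $A_v$ is Borel, and hence null by Lemma~\ref{lem:lines} and Fubini's theorem. Choose finitely many non-zero vectors $v$ such that no set of fewer than $d$ indices detects all of them. Some $\theta\in\Omega$ lies in none of the corresponding sets $A_v$, and then $|T(\theta)|\ge d+1$. \qed
\end{proof}

\section{Conclusions}

For open cubes, the preference-based teaching dimension is a set-theoretic quantity. Under Martin's axiom and in high dimension, it equals $n+3$ exactly when $\cont=\aleph_n$. In high dimension, the same is true of the optimal collusion-free protocol. The condition of Goldman and Mathias thus permits the teacher and the student to exploit a shared well-ordering of the reals, and how much they gain from it cannot be settled in ZFC. A structural theory of teaching for uncountable classes has to restrict either the classes or the teachers. Theorem~\ref{th:borel} suggests Borel teachers as a suitable restriction.

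Two questions remain open. First, the class $\cG$ has infinite VC-dimension, and $\PBTD(\cQ_d)$ is finite in every model. Can the \emph{finiteness} of the PBTD be independent of ZFC for a Borel class of finite VC-dimension? Second, if $\cont=\aleph_n$, which properties of the real line decide where $\PBTD(\cQ)$ lies between $n+3$ and $2n+2$?

\appendix

\section{Proofs of Theorems~\ref{th:random-cubes} and~\ref{th:guess}(2)}\label{app:random}

Section~\ref{app:prelim} recalls what we need about random reals. They allow us to apply probabilistic arguments to a teacher that need not be measurable. The shorter of the two proofs is given in Section~\ref{app:guess}, and the longer one in Section~\ref{app:cubes}.

\subsection{Some Basic Facts on Random Reals}\label{app:prelim}

Adding $\kappa$ random reals means forcing with the measure algebra of the product measure on $[0,1]^\kappa$. We denote the coordinates by $r_\alpha$ for $\alpha<\kappa$. This forcing preserves cardinals. If the ground model satisfies CH and $\kappa=\aleph_n$ with $n\ge1$, then $\cont=\aleph_n$ in the extension. For these facts and the ones below, see~\cite{Jech,Kunen}.

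In both proofs, we assume for contradiction that some condition $q$ forces $T$ to be a non-clashing teacher of a certain kind. We may take $q$ to be a set of positive measure that depends on a countable set $N_0$ of coordinates. For a statement $\varphi$ about the extension, let $\Pr[\varphi]$ be the measure of its Boolean value, conditioned on $q$.
\begin{itemize}
\item Boolean connectives and quantifiers over $\nats$ correspond to the usual operations on events. Every consequence of the assumptions on $T$ has probability $1$, and objects whose existence follows from these assumptions have names.
\item Every name for a point of a Polish space is almost surely equal to a Borel function of $(r_\alpha)_{\alpha\in N}$ for some countable $N\supseteq N_0$. We call $N$ a \emph{support} of the name. For a Borel relation between such points, the Boolean value is the ordinary event that the corresponding functions satisfy the relation.
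\end{itemize}
In particular, the $r_\alpha$ with $\alpha\notin N$ are uniform, mutually independent, and jointly independent of all points with support $N$.

\subsection{Proof of Theorem~\ref{th:guess}(2)}\label{app:guess}

The proof uses a symmetry argument in the spirit of Freiling~\cite{Freiling}. Let $\mu$ be the product of the uniform measures on $C=\prod_{i\ge1}[2^i]\seq\nats^\nats$. For $\theta\in C$ and a finite set $S$ of labeled examples, put
\[
g_k(\theta,S)=\mu\big(\{\theta':L_{\theta'}\mbox{ is not consistent with }S\}\ \big|\ \theta'|k=\theta|k\big)\enspace.
\]
We first note that $g_k(\theta,S)\to0$ as $k\to\infty$ if $L_\theta$ is consistent with $S$. A negative example $x$ satisfies $x_i=\theta|i$ for some $i$. For $k\ge i$, it is therefore negative for every $\theta'$ with $\theta'|k=\theta|k$. A positive example $x$ can be negative for such a $\theta'$ only if $x_i=\theta'|i$ for some $i>k$. This has conditional probability at most $\sum_{i>k}2^{-i}=2^{-k}$. Hence $g_k(\theta,S)\le|S|2^{-k}$ for all large $k$.

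Suppose that $q$ forces $T$ to be a non-clashing teacher for $\cG$. For $\alpha<\omega_2$, let $\theta^\alpha$ be the image of $r_\alpha$ under a fixed measure-preserving Borel map from $[0,1]$ to $C$. Let $S_\alpha$ be a name for $T(L_{\theta^\alpha})$, with a support $N(\alpha)$ that contains $\alpha$. By bounded convergence, for each $\alpha$ there is $k$ such that
\[
\mathbb{E}\,[g_k(\theta^\alpha,S_\alpha)]<1/2\enspace.
\]
Fix one $k$ that works for a set $A$ of $\aleph_2$ ordinals. Take $A'\seq A$ of size $\aleph_1$, then $\beta\in A\sm\bigcup_{\alpha\in A'}N(\alpha)$, and finally $\alpha\in A'\sm N(\beta)$. Thus $\theta^\beta$ is independent of $(\theta^\alpha,S_\alpha)$, and $\theta^\alpha$ is independent of $(\theta^\beta,S_\beta)$.

All prefixes of length $k$ in $C$ have the same measure $p>0$. So the event $E$ that $\theta^\alpha|k=\theta^\beta|k$ has probability $p$. By independence,
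\[
\Pr[E\mbox{ holds and $L_{\theta^\beta}$ is not consistent with }S_\alpha]=p\cdot\mathbb{E}\,[g_k(\theta^\alpha,S_\alpha)]<p/2\enspace.
\]
The same holds with $\alpha$ and $\beta$ exchanged. Since $\theta^\alpha\ne\theta^\beta$ almost surely, the two concepts clash with positive probability. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{th:random-cubes}}\label{app:cubes}

The upper bound is part of Theorem~\ref{th:cubes}. Suppose that $q$ forces $T$ to be a non-clashing teacher for $\cQ_d$ of order at most $2n+1$. By Lemma~\ref{lem:positive}, we may assume after a translation that $T(\theta)$ contains a positive example for all $\theta\in[0,1]^d$.

Split the first $n(n+1)$ coordinates into blocks $D_1,\ldots,D_n$ of size $n+1$, and let $i^*=n(n+1)+1$. Any further coordinates are set to $0$ and suppressed. The words thin, left-thin and right-thin refer to direction $i^*$ and the interval $[0,1]$. Call $\theta$ \emph{$l$-cheap} if at most one tight example of $T(\theta)$ has its index in $D_l$. If $\theta\in[0,1]^d$ is not $l$-cheap for any $l$, then $2n$ tight examples with indices in the blocks, together with one positive example, exhaust $T(\theta)$. Therefore
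\begin{equation}\label{eq:dichotomy}
\mbox{every $\theta\in[0,1]^d$ is thin, or $l$-cheap for some $l\in[n]$}\enspace.
\end{equation}
We will construct a random center that violates~(\ref{eq:dichotomy}) with positive probability. The first of the next two lemmas is a statement of ZFC, which we apply inside the extension.

\begin{lemma}\label{lem:cheap}
Fix all coordinates outside $D_l$. There are $F_\sigma$ sets $G_a\seq[0,1]^{D_l}$, for $a\in D_l$, with pairwise null intersections and the following property. If the center $\theta$ with $l$-th block $y\in[0,1]^{D_l}$ is $l$-cheap and $a\in J(\theta)$, then $y\in G_a$.
\end{lemma}

\begin{proof}
Let $G_{a,s,k}$ be the set of all $y$ for which $\theta$ is $l$-cheap, has a tight example with index $a$ and sign $s$, and satisfies $\delta(\theta)>1/k$. Let $G_a$ be the union of the closures of these sets over all $s$ and $k$.

Suppose that $a\ne a'$ and that the closures of $G_{a,s,k}$ and $G_{a',s',k'}$ meet in a set $M$ of positive measure. By Steinhaus' theorem, $M-M$ contains a neighborhood of $0$. So there are $y,y'\in M$ with
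\[
\|y'-y\|<\min\{1/k,1/k'\},\qquad s(y'_a-y_a)<0,\qquad s'(y_{a'}-y'_{a'})<0\enspace.
\]
These conditions are open, so we may move $y$ into $G_{a,s,k}$ and $y'$ into $G_{a',s',k'}$. The two centers agree outside $D_l$, and by~(\ref{eq:tight}) they clash. \qed
\end{proof}

\begin{lemma}\label{lem:rarely-thin}
Let $Y$ be a name for a point of $[0,1]^{n(n+1)}$ and let $\gamma>0$. The set of rational $z\in(0,1)$ with $\Pr[(Y,z)\mbox{ is thin}]>2\gamma$ is nowhere dense.
\end{lemma}

\begin{proof}
Let $E_z$ be the event that $(Y,z)$ is left-thin. By symmetry, it suffices to show that the set $R$ of rational $z$ with $\Pr[E_z]>\gamma$ is nowhere dense. Suppose that $R$ is dense in an open interval, and fix an integer $k>2/\gamma$. Since $I(Y,z)$ is an open interval around $z$, for every $z\in R$ there is a rational $\eta(z)>0$ with
\[
\Pr[E_z\mbox{ holds and }z+\eta(z)\notin I(Y,z)]<1/k^2\enspace.
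\]
By density, we can successively choose $z_1<\cdots<z_k$ in $R$ such that $z_j<z_i+\eta(z_i)$ whenever $i<j$.

Let $i<j$ and suppose that both $E_{z_i}$ and $E_{z_j}$ hold. Then $z_i\in I(Y,z_j)$. As there is no clash, (\ref{eq:thin}) gives $z_j\notin I(Y,z_i)$, and hence $z_i+\eta(z_i)\notin I(Y,z_i)$. So $\Pr[E_{z_i}\cap E_{z_j}]<1/k^2$. The union of the $k$ events thus has probability at least $k\gamma-1/2>1$, which is absurd. \qed
\end{proof}

\paragraph{Choosing the coordinates.}
Let $F\seq\omega_n$ be finite. Consider all ways of filling some of the $d$ coordinates with rational numbers and with reals $r_\alpha$, $\alpha\in F$. There are countably many. If all coordinates except a single one, $a$, are filled, then Lemma~\ref{lem:lines} shows that only countably many values of $\theta_a$ give $a\notin J(\theta)$. We fix a name for a sequence that contains these values. If all coordinates except a block $D_l$ are filled, we fix names for $F_\sigma$ codes of the sets $G_a$ in Lemma~\ref{lem:cheap}. Let $\cl(F)\supseteq F$ be a countable common support of all these names.

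We claim that there are disjoint sets $F_1,\ldots,F_n$ of size $n+1$ and elements $\alpha_l\in F_l$ such that, with $F=F_1\cup\cdots\cup F_n$,
\begin{equation}\label{eq:free}
F_l\cap\cl(F\sm F_l)=\emptyset\quad\mbox{and}\quad\alpha_l\notin\cl(F\sm\{\alpha_l\})\qquad(l\in[n])\enspace.
\end{equation}
For an infinite set $M\seq\omega_n$, let $M^*$ be the union of $\cl(E)$ over all finite $E\seq M$. Then $M\seq M^*$ and $|M^*|=|M|$. We choose $F_l\seq\omega_l$ for $l=n,n-1,\ldots,1$. At step $l$, the set $M=\omega_{l-1}\cup F_{l+1}\cup\cdots\cup F_n$ has size $\aleph_{l-1}$. Take an $n$-element set $F'_l\seq\omega_l\sm M^*$ and an ordinal $\alpha_l\in\omega_l\sm(M\cup F'_l)^*$, and put $F_l=F'_l\cup\{\alpha_l\}$. All sets chosen later lie in $\omega_{l-1}$. Hence $F\sm F_l\seq M$, and~(\ref{eq:free}) follows.

\paragraph{The random center.}
For $a\in D_l$, let $Y_l^a\in[0,1]^{D_l}$ be a fixed arrangement of the reals $r_\alpha$, $\alpha\in F_l$, that has $r_{\alpha_l}$ in position $a$. For $t\in D_1\times\cdots\times D_n$, put
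\[
\theta^t=(Y_1^{t_1},\ldots,Y_n^{t_n},z)\enspace.
\]
Here $z\in(0,1)$ is a rational number such that
\begin{equation}\label{eq:rarely-thin}
\Pr[\theta^t\mbox{ is thin}]<\frac1{n+1}\quad\mbox{for all }t\enspace.
\end{equation}
Such a number exists by Lemma~\ref{lem:rarely-thin}, because there are only finitely many $t$.

By the second condition in~(\ref{eq:free}), coordinate $t_l$ of $\theta^t$ is independent of the sequence of exceptional values attached to the other coordinates. So $t_l\in J(\theta^t)$ almost surely.

Now fix $l$ and all entries of $t$ except $t_l=a$. The coordinates of $\theta^t$ outside $D_l$ do not depend on $a$, and they determine a family $(G_a)_{a\in D_l}$ as in Lemma~\ref{lem:cheap}. By the first condition in~(\ref{eq:free}), each $Y_l^a$ is uniformly distributed and independent of this family. Writing $\lambda$ for Lebesgue measure, we get
\[
\sum_{a\in D_l}\Pr[\theta^t\mbox{ is $l$-cheap}]\le\sum_{a\in D_l}\Pr[Y_l^a\in G_a]=\mathbb{E}\Big[\sum_{a\in D_l}\lambda(G_a)\Big]\le1\enspace.
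\]
Averaged over all $t$, the probability that $\theta^t$ is $l$-cheap is therefore at most $1/(n+1)$. Summing over $l$, we find a tuple $t$ such that
\[
\Pr[\theta^t\mbox{ is $l$-cheap for some }l\in[n]]\le\frac n{n+1}\enspace.
\]
Together with~(\ref{eq:rarely-thin}), this contradicts~(\ref{eq:dichotomy}). \qed

\end{document}
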